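# On the Global Optima of Adversarial Representation Learning: A Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial representation learning seeks an embedding from which a target attribute can be predicted and a sensitive attribute cannot. Sadeghi, Yu and Boddeti showed that, when both predictors are linear regressors, a globally optimal encoder can be read off from the negative eigenvalues of a symmetric matrix and their eigenvectors. Their proof converts the problem into a family of trace minimizations and then cites a trace minimization theorem. In this paper, we give a short proof that needs neither step. One dimension count produces a basis of the embedding in which (a) both regressions split into independent squares, and (b) the $i$-th coordinate contributes at least the $i$-th eigenvalue to the objective. Summing over the coordinates proves the theorem. The empirical and kernel versions follow by substitution.

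## 1. Introduction

Adversarial representation learning (ARL) involves three players. An encoder maps data $\mathbf x$ to an embedding $\mathbf z$, a predictor estimates a target $\mathbf y$ from $\mathbf z$, and an adversary estimates a sensitive attribute $\mathbf s$ from $\mathbf z$. The encoder should help the predictor and hinder the adversary. Although the problem is non-convex even for linear players, Sadeghi, Yu and Boddeti [10, Theorem 3] found its global optimum in closed form.

Their argument has three costs:

– The regression errors are derived as norms of projections, through a matrix completion of the square, a pseudo-inverse and two orthogonal decompositions.

– The encoders are partitioned by rank, and each part is recast as a trace problem on a Stiefel manifold. The decisive inequality, Ky Fan's principle [2], is imported from [6].

– The reduction is repeated for empirical moments, and again for kernels with the help of the representer theorem.

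**Contributions:** We prove the theorem at full strength, starting from the regression losses and assuming only that a symmetric matrix has an orthonormal eigenbasis. The two regressions can be solved in any orthonormal basis of the embedding, and we use this freedom to solve the encoder's problem at the same time. No projector or trace problem arises. The whole argument is in Appendix A, and Appendix B deduces the empirical and kernel solutions from it.

**Notation:** Bold lowercase and uppercase letters stand for vectors and matrices. We write $\mathcal R(\mathbf M)$, $\mathcal N(\mathbf M)$ and $\mathbf M^\dagger$ for the range, null space and pseudo-inverse of $\mathbf M$. Random vectors have finite second moments, with covariance $\mathbf C_x$ and cross-covariance $\mathbf C_{xy}$. A random vector is *white* if it has mean zero and identity covariance. Data matrices have one column per sample, and a tilde indicates that the mean column has been subtracted. Empty sums are zero.

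## 2. Prior Work

**Adversarial Representation Learning:** The theorem proved here, including its empirical and kernel forms, is due to Sadeghi *et al.* [10]. Earlier, Hamm [5, §4.1] reduced the design of a linear filter with two least-squares tasks to an eigenvalue problem by whitening. Later work gives spectral results for free embeddings [9] and for a kernel dependence measure [8], the latter through a generalized Rayleigh quotient. Zhao *et al.* [12] bound the analogous Lagrangian when the predictors are unrestricted.

**Sums of Eigenvalues:** Fan's principle [2] states that the minimum of $\mathrm{Tr}[\mathbf G^T\mathbf B\mathbf G]$ subject to $\mathbf G^T\mathbf G=\mathbf I_k$ is the sum of the $k$ smallest eigenvalues of the symmetric matrix $\mathbf B$. Standard proofs solve a linear program in the diagonal entries of a projector (see [7]) or apply Cauchy interlacing (see [4, §11]).

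The device we use, an orthonormal basis adapted to a chain of eigenspaces, is also classical. It appears in Wielandt's extremum principle [11] and in the Hersch–Zwahlen argument (see [3, §6]). Closest to our version is the inductive proof that greedy selection finds a best-fit subspace [1, Theorem 3.1], which uses the same dimension count. We claim neither the device nor a new matrix inequality. Our contribution is to apply it directly to the regressions, which merges the two halves of the ARL proof. None of the cited results is assumed below.

## 3. Adversarial Representation Learning

### 3.1 Problem Setting

Fix an embedding dimension $r\ge1$ and a trade-off parameter $\lambda\in[0,1]$. For an embedding $\mathbf z\in\mathbb R^r$ and an attribute $\mathbf t\in\{\mathbf y,\mathbf s\}$, the best linear regressor has error

$$
J_t=\min_{\mathbf W,\mathbf b}\ \mathbb E\|\mathbf t-\mathbf W\mathbf z-\mathbf b\|^2 .
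$$

The encoder minimizes $(1-\lambda)J_y-\lambda J_s$. Following [10], we subtract a constant and work with

$$
J_\lambda=(1-\lambda)\big(J_y-\mathrm{Tr}[\mathbf C_y]\big)-\lambda\big(J_s-\mathrm{Tr}[\mathbf C_s]\big). \tag{1}
$$

### 3.2 The Linear Case

Let $\mathbf w\in\mathbb R^d$ be any white random vector. Consider the encoders $\mathbf z=\mathbf G^T\mathbf w$ with $\mathbf G\in\mathbb R^{d\times r}$, and define

$$
\mathbf B=\lambda\,\mathbf C_{ws}\mathbf C_{ws}^T-(1-\lambda)\,\mathbf C_{wy}\mathbf C_{wy}^T. \tag{2}
$$

This is the setting of [10] in shorter notation. There, $\mathbf x$ is centered, $\mathbf C_x=\mathbf Q_x^T\mathbf Q_x\succ0$, and $\mathbf L_x$ is an orthogonal matrix. An arbitrary linear encoder $\mathbf z=\boldsymbol\Theta_E\mathbf x$ is written as $\boldsymbol\Theta_E=\mathbf G^T\mathbf L_x^T\mathbf Q_x^{-T}$. The vector $\mathbf w=\mathbf L_x^T\mathbf Q_x^{-T}\mathbf x$ is white, and for this choice (2) is exactly the matrix $\mathbf B$ of [10].

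#### 3.2.1 Optimization Problem

In orthonormal coordinates, each coordinate of the embedding makes its own contribution to the objective. All proofs are in the appendices.

**Lemma 1.** *For every orthonormal basis $\mathbf g_1,\dots,\mathbf g_k$ of $\mathcal R(\mathbf G)$,*

$$
J_\lambda(\mathbf G)=\sum_{i=1}^k\mathbf g_i^T\mathbf B\mathbf g_i .
$$

#### 3.2.2 Learning

Let $\beta_1\le\dots\le\beta_d$ be the eigenvalues of $\mathbf B$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_d$. Suppose we construct the basis in Lemma 1 from the last vector to the first. Orthogonality to the vectors already chosen imposes only $k-i$ conditions on $\mathbf g_i$, which leaves room for $i-1$ more. We use these to make $\mathbf g_i$ orthogonal to $\mathbf v_1,\dots,\mathbf v_{i-1}$. Its contribution is then at least $\beta_i$, and the main theorem follows.

**Theorem 2** ([10, Theorem 3]). *Suppose $\mathbf B$ has $j$ negative eigenvalues, and put $\gamma=\min\{r,j\}$. Then*

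$$
\min_{\mathbf G\in\mathbb R^{d\times r}}J_\lambda(\mathbf G)=\beta_1+\dots+\beta_\gamma .
$$

*The $d\times r$ matrix $\mathbf V=[\mathbf v_1,\dots,\mathbf v_\gamma,\mathbf 0,\dots,\mathbf 0]$ is a minimizer, and no minimizer has rank below $\gamma$.*

Thus $\boldsymbol\Theta_E=\mathbf V^T\mathbf L_x^T\mathbf Q_x^{-T}$ is optimal, and $\gamma$ is the least dimension of an optimal embedding. When $j=0$, this is the zero encoder. If the zero encoder is excluded in that case, the same proof gives the minimum $\beta_1$, attained by the single direction $\mathbf v_1$.

### 3.3 Non-Linear Extension Through Kernelization

Now let expectations be averages over $n$ samples, with data matrices $\mathbf X,\mathbf Y,\mathbf S$. Let $\phi$ map the data into a real Hilbert space $\mathcal H$ of any dimension. An encoder is any bounded linear map $\boldsymbol\Theta_E:\mathcal H\to\mathbb R^r$, and $\mathbf z=\boldsymbol\Theta_E\phi(\mathbf x)$.

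Let $\tilde{\boldsymbol\Phi}:\mathbb R^n\to\mathcal H$ have the centered feature vectors as its columns, and let $\tilde{\boldsymbol\Phi}^T$ be its adjoint. The centered kernel matrix is $\tilde{\mathbf K}=\tilde{\boldsymbol\Phi}^T\tilde{\boldsymbol\Phi}$. Let the columns of $\mathbf L$ be an orthonormal basis of $\mathcal R(\tilde{\mathbf K})$.

**Corollary 3.** *Define $\beta_i$, $\gamma$ and $\mathbf V$ as above from*

$$
\mathbf B=\tfrac1n\,\mathbf L^T\big(\lambda\,\tilde{\mathbf S}^T\tilde{\mathbf S}-(1-\lambda)\,\tilde{\mathbf Y}^T\tilde{\mathbf Y}\big)\mathbf L . \tag{3}
$$

*The minimum of $J_\lambda$ over all encoders is $\beta_1+\dots+\beta_\gamma$. It is attained by $\boldsymbol\Theta_E=\mathbf V^T\mathbf L^T\tilde{\mathbf K}^\dagger\tilde{\boldsymbol\Phi}^T$.*

This is the kernel solution of [10], where the factor $1/n$ is dropped from both $\mathbf B$ and $J_\lambda$. Taking $\phi(\mathbf x)=\mathbf x$ gives their empirical linear solution $\mathbf V^T\mathbf L^T\tilde{\mathbf X}^\dagger$, with no rank assumption on the data.

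## 4. Complexity of the Proof

For comparison, consider making the proof in [10] self-contained with the usual short proof of Fan's principle. After solving the regressions, one would:

1. rewrite the objective as $\sum_l\beta_lp_l$, where $p_l=\|\mathbf P\mathbf v_l\|^2$ and $\mathbf P$ projects onto $\mathcal R(\mathbf G)$;
2. show that $0\le p_l\le1$;
3. show that $\sum_lp_l=\operatorname{rank}\mathbf G$;
4. minimize over such weights by a threshold or exchange argument.

Our proof has none of these steps. Its only construction is the orthonormal basis in which the regressions are solved. Once that basis is chosen, each term is bounded separately, because a weighted average is at least its smallest entry.

## 5. Concluding Remarks

The global optimum of linear ARL follows from expanding a square and from the fact that $k-1$ homogeneous linear equations in $k$ unknowns have a nonzero solution. Since the proof uses only a white vector that generates the features, it covers the population, empirical and kernel settings together. Like the original theorem, it concerns the Lagrangian objective with linear regressors under squared loss.

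## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Lemma 1.** *For every orthonormal basis $\mathbf g_1,\dots,\mathbf g_k$ of $\mathcal R(\mathbf G)$, we have $J_\lambda(\mathbf G)=\sum_i\mathbf g_i^T\mathbf B\mathbf g_i$.*

*Proof.* The scalars $e_i=\mathbf g_i^T\mathbf w$ are centered, uncorrelated and of unit variance. They have the same span as the coordinates of $\mathbf z$, so the available predictions of $\mathbf t$ are exactly those of the form $\mathbf b+\sum_ie_i\mathbf a_i$. Put $\mathbf c_i=\mathbb E[e_i\mathbf t]=\mathbf C_{wt}^T\mathbf g_i$. Expanding the square gives

$$
\mathbb E\Big\|\mathbf t-\mathbf b-\sum_ie_i\mathbf a_i\Big\|^2
=\mathrm{Tr}[\mathbf C_t]+\|\mathbf b-\mathbb E\mathbf t\|^2+\sum_i\big(\|\mathbf a_i-\mathbf c_i\|^2-\|\mathbf c_i\|^2\big).
$$

Hence $J_t-\mathrm{Tr}[\mathbf C_t]=-\sum_i\|\mathbf C_{wt}^T\mathbf g_i\|^2$. Substitute this into (1) and use (2). ∎

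### A.2 Proof of Theorem 2

**Theorem 2.** *The minimum of $J_\lambda$ is $\beta_1+\dots+\beta_\gamma$. It is attained by $\mathbf V$, and by no matrix of rank below $\gamma$.*

*Proof.* Let $\mathbf G$ have rank $k\le r$. For $i=k,k-1,\dots,1$, choose a unit vector $\mathbf g_i\in\mathcal R(\mathbf G)$ orthogonal to

$$
\mathbf v_1,\dots,\mathbf v_{i-1},\ \mathbf g_{i+1},\dots,\mathbf g_k .
$$

This is possible because these are $k-1$ homogeneous linear conditions on a $k$-dimensional space. The $\mathbf g_i$ form an orthonormal basis of $\mathcal R(\mathbf G)$, and

$$
\mathbf g_i^T\mathbf B\mathbf g_i=\sum_{l\ge i}\beta_l(\mathbf v_l^T\mathbf g_i)^2\ \ge\ \beta_i\|\mathbf g_i\|^2=\beta_i .
$$

By Lemma 1,

$$
J_\lambda(\mathbf G)\ \ge\ \beta_1+\dots+\beta_k\ \ge\ \beta_1+\dots+\beta_\gamma .
$$

The last inequality holds because $\beta_1,\dots,\beta_\gamma$ are precisely the negative eigenvalues of index at most $r$. It is strict when $k<\gamma$. Finally, Lemma 1 with the basis $\mathbf v_1,\dots,\mathbf v_\gamma$ gives $J_\lambda(\mathbf V)=\beta_1+\dots+\beta_\gamma$. ∎

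## Appendix B. Empirical Moments and Kernelization

*Proof of Corollary 3.* The subspaces $\mathcal R(\tilde{\boldsymbol\Phi}^T)$ and $\mathcal R(\tilde{\mathbf K})$ of $\mathbb R^n$ coincide, since both have orthogonal complement $\mathcal N(\tilde{\boldsymbol\Phi})$. The centered embedding matrices $\boldsymbol\Theta_E\tilde{\boldsymbol\Phi}$ are therefore exactly the matrices $\mathbf G^T\mathbf L^T$, where $\mathbf G$ has $r$ columns.

Let $\mathbf w$ be the random vector with data matrix $\sqrt n\,\mathbf L^T$. It is centered because $\tilde{\mathbf K}\mathbf 1=\mathbf 0$ implies $\mathbf L^T\mathbf 1=\mathbf 0$. Its covariance is $\mathbf L^T\mathbf L=\mathbf I$. Moreover,

$$
\mathbf C_{wy}=\mathbf L^T\tilde{\mathbf Y}^T/\sqrt n,\qquad \mathbf C_{ws}=\mathbf L^T\tilde{\mathbf S}^T/\sqrt n,
$$

so (2) becomes (3).

The embedding equals $\mathbf G^T\mathbf w$ up to a shift and the factor $1/\sqrt n$, neither of which affects the regression errors. Theorem 2 thus gives the minimum, attained at $\mathbf G=\mathbf V$. The stated encoder realizes this choice, since

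$$
\boldsymbol\Theta_E\tilde{\boldsymbol\Phi}=\mathbf V^T\mathbf L^T\tilde{\mathbf K}^\dagger\tilde{\mathbf K}=\mathbf V^T\mathbf L^T. \qquad ∎
$$
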